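# The Cost of Unequal Group Sizes in Reconstructing a Multi-group Curie-Weiss Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately each coupling parameter of a multi-group Curie-Weiss model can be estimated when the groups may differ greatly in size. There is no external field, and the coupling matrix $J$ lies in a compact set of positive definite matrices with positive entries. For two groups, our lower and upper bounds match for all sizes $N_1\ge N_2\ge2$ and in all temperature regimes. For fixed $J$ and $r=N_1/N_2$, the number of observations needed to estimate $J$ to a small fixed accuracy is of order

- $1$ if $J_{11}<1$,
- $r^{2/3}+e^{\Theta(r^{1/3})}/N_2$ if $J_{11}=1$,
- $r^2+e^{2J_{12}m\sqrt r}/N_2$ if $J_{11}>1$, where $m=\tanh(J_{11}m)>0$.

These rates follow from a single formula for the inverse Fisher information. It holds for any fixed number of groups, provided that $J_{11}>1$ for the largest group or that at most one group is smaller than the fourth root of the largest. An example shows that the fourth root is optimal.

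## 1 Introduction

The Curie-Weiss model is the mean-field version of the Ising model of ferromagnetism. When spins are read as binary votes, its coupling parameter measures the tendency of voters to agree. The multi-group model replaces this parameter by a matrix $J$. The diagonal entries describe the cohesion of each group, and the other entries describe the influence between groups. Limit theorems for this model can be found in [11].

The recovery of $J$ from independent observations has mostly been studied for groups of comparable size or for groups that do not interact. Fedele, Vernia, and Contucci [9] tested large-population inversion formulas for fixed group proportions, and Fedele and Vernia [8] adapted them to low temperatures. Estimators for independent groups were analysed in [2, 3].

Ballesteros, Franco Cordova, Guillen, and Toth [1] treat two interacting groups. They estimate $J$ at high temperature, and the limiting magnetisations at low temperature. One of their motivations is the situation in which a large group sways a small one more than the small group's own members do. Their simulations use groups of equal size, and they expect larger groups to give better estimates. We ask how far any estimator of $J$ can go in the unbalanced situation.

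Results for general Ising models do not settle this question. They depend on the width, the largest total interaction felt by one spin, which here has order $\sqrt r$ with $r=N_1/N_2$. For $n$ observations, Dagan, Daskalakis, Dikkala, and Kandiros [6, Corollary 5] give an error bound of order $e^{C\sqrt r}\sqrt{\ln(nN_1)/n}$. Santhanam and Wainwright [13] showed that exponential dependence on the width is unavoidable in the worst case. Their mechanism, that nearly unanimous spins conceal their couplings, also appears below, but their bounds concern specially constructed families of graphs. Sharp local minimax results were recently obtained in [12] for a single inverse temperature on subcritical random graphs.

The present article determines the order of the optimal asymptotic variance of every entry of $J$. For two groups and a fixed positive definite $J$ with $J_{12}>0$, the orders are as follows.

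| | entry $J_{11}$ | entry $J_{12}$ | entry $J_{22}$ |
|---|---|---|---|
| $J_{11}<1$ | $1$ | $1$ | $1$ |
| $J_{11}=1$ | $r^{-2/3}$ | $1$ | $r^{2/3}+e^{\Theta(r^{1/3})}/N_2$ |
| $J_{11}>1$ | $1$ | $r$ | $r^2+e^{2J_{12}m\sqrt r}/N_2$ |

Here $m$ is the spontaneous magnetisation that the large group would have in isolation. The difficulty of the problem is therefore decided by the regime of the large group alone. If that group is ordered, enlarging it makes the cohesion of the small group exponentially hard to estimate. Otherwise the cost $e^{C\sqrt r}$ suggested by the width is far too pessimistic. We also prove matching finite-sample bounds, and we extend the results to more groups under Assumption 2.2.

The proofs use several known ideas: the Hubbard-Stratonovich representation as in [1, 11], the quadratic bound on $\ln\cosh$ from [10], Le Cam's two-point method and the Hellinger modulus of [7], and the $\rho$-estimators of [4, 5]. The new part is a two-sided analysis of the inverse Fisher information which is uniform in the group sizes and across the phase transition.

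Sections 2 and 3 introduce the model and the quantities which govern its estimation. Section 4 defines an estimator. Section 5 states the results, and Section 6 gives examples. The proofs are in Section 7 and the Appendix.

## 2 The Curie-Weiss Model

Consider $M\ge2$ groups of sizes $N_1\ge\dots\ge N_M\ge2$. Voter $i$ of group $\lambda$ casts the vote $X_{\lambda,i}\in\{-1,1\}$. The normalised voting margins are
$$\xi_\lambda:=N_\lambda^{-1/2}\sum_{i=1}^{N_\lambda}X_{\lambda,i}.$$
Let $\mathcal J$ be the open convex set of positive definite $M\times M$ matrices with positive entries.

**Definition 2.1.** For $J\in\mathcal J$, the measure $\mathbb P_J$ gives each voting configuration a probability proportional to $\exp(\frac12\xi^TJ\xi)$.

For $M=2$ this is the model of [1], with the same normalisation.

**Assumption 2.2.** The set $\mathcal K\subset\mathcal J$ is compact, and at least one of the following holds:

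- (A) $N_{M-1}^4\ge N_1$;
- (B) $J_{11}>1$ for all $J\in\mathcal K$.

**Remark 2.3.** For two groups, (A) always holds. A coupling $J_{12}$ known to be negative becomes positive when the votes of group 2 are reversed. We do not treat vanishing couplings, or general sign patterns for $M\ge3$.

**Notation 2.4.** Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $M$ and $\mathcal K$. They never depend on the group sizes or the sample size. We write $\mathbb V$ for the variance, $\mathbf e_\lambda$ for the standard basis vectors, and $A\preceq B$ if $B-A$ is positive semi-definite.

## 3 Sampling

We observe $n$ independent voting configurations $x^{(1)},\dots,x^{(n)}$ with distribution $\mathbb P_J$.

**Definition 3.1.** Let $\mathcal I(J)$ be the Fisher information matrix of one observation in the coordinates $(J_{\lambda\mu})_{\lambda\le\mu}$. We write $V_{\lambda\mu}(J)$ for the diagonal entry of $\mathcal I(J)^{-1}$ which belongs to $J_{\lambda\mu}$. Equivalently,
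$$V_{\lambda\mu}(J)=\sup_{A=A^T\ne0}\frac{A_{\lambda\mu}^2}{\mathbb V_J(\frac12\xi^TA\xi)}.$$

For fixed group sizes, $V_{\lambda\mu}$ is the asymptotic variance of the maximum likelihood estimator of $J_{\lambda\mu}$. No estimator improves on it in the local asymptotic minimax sense [14, Chapter 8]. We will express its order through pair correlations.

**Definition 3.2.** Set
$$\Sigma:=\mathbb E_J\,\xi\xi^T,\qquad \pi_\lambda:=(\Sigma^{-1})_{\lambda\lambda},\qquad p_\lambda:=\mathbb P_J(X_{\lambda,1}\ne X_{\lambda,2}),$$
and
$$v_{\lambda\mu}(J):=\pi_\lambda\pi_\mu+\frac{\mathbf 1_{\{\lambda=\mu\}}}{N_\lambda p_\lambda},\qquad \bar v(J):=\max_{\lambda,\mu}v_{\lambda\mu}(J).$$

The first term has the order of the variance with which an entry of the precision matrix of $\mathcal N(0,\Sigma)$ can be estimated. The second accounts for the wait until a nearly unanimous group produces a dissenting vote.

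## 4 Estimation of $J$

Define the Hellinger distance by
$$H(J,J')^2:=\sum_x\Big(\sqrt{\mathbb P_J(x)}-\sqrt{\mathbb P_{J'}(x)}\Big)^2.$$
Our upper bound uses a $\rho$-estimator in the sense of [4, 5]. Its purpose is to show that the lower bound is attained, and we make no claim about its computational cost.

**Definition 4.1.** For $J,J'\in\mathcal K$, we say that $J'$ *beats* $J$ if
$$\sum_{i=1}^n\tanh\Big(\frac14\ln\frac{\mathbb P_{J'}(x^{(i)})}{\mathbb P_J(x^{(i)})}\Big)\ge0.$$
Let $D(J):=\sup\{H(J,J'):J'\text{ beats }J\}$. The estimator $\hat J$ is any element of $\mathcal K$ with $D(\hat J)\le\inf_{\mathcal K}D+n^{-1/2}$.

## 5 Theoretical Results

**Theorem 5.1.** *Under Assumption 2.2, for all $J\in\mathcal K$ and all $\lambda,\mu$,*
$$V_{\lambda\mu}(J)\asymp v_{\lambda\mu}(J).$$

The set $\mathcal K$ may meet the critical surface, where the largest eigenvalue of $J$ equals 1. The proof is in Section 7.2. The same quantities govern finite samples.

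**Theorem 5.2.** *Let Assumption 2.2 hold and let $J\in\mathcal K$.*

1. *Fix $n,\lambda,\mu$ and set $n':=\max\{n,\bar v(J)\}$. There is a $J'\in\mathcal J$ with $v_{\alpha\beta}(J')\asymp v_{\alpha\beta}(J)$ and $|J'_{\alpha\beta}-J_{\alpha\beta}|\lesssim\sqrt{v_{\alpha\beta}(J)/n'}$ for all $\alpha,\beta$, which has the following property. Under at least one of $J$ and $J'$, any estimator of the entry $(\lambda,\mu)$ errs by at least*
$$c\sqrt{v_{\lambda\mu}(J)/n'}$$
*with probability at least $1/3$.*
2. *If $b\ge1$ and $n\ge Cb^2\bar v(J)$, then with probability at least $1-C/b$,*
$$|\hat J_{\lambda\mu}-J_{\lambda\mu}|\le Cb\sqrt{v_{\lambda\mu}(J)/n}\quad\text{for all }\lambda,\mu.$$

See Section 7.3 for the proof. In this local minimax sense, order $\bar v(J)/\varepsilon^2$ observations are necessary and sufficient to estimate all entries within a tolerance $\varepsilon<c$. For two groups the rates are explicit.

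**Theorem 5.3.** *Let $M=2$, fix $J\in\mathcal J$, and set $r:=N_1/N_2$. The following statements hold for all $N_1\ge N_2\ge2$, with constants depending only on $J$.*

1. *If $J_{11}<1$, then $V_{11}\asymp V_{12}\asymp V_{22}\asymp1$.*
2. *If $J_{11}=1$, then*
$$V_{11}\asymp r^{-2/3},\qquad V_{12}\asymp1,\qquad V_{22}\asymp r^{2/3}+\frac1{N_2p_2},\qquad\ln\frac1{p_2}\asymp r^{1/3}.$$
*If both $r$ and $N_2$ tend to infinity, then $\ln(1/p_2)\sim2(3J_{12}^4r)^{1/3}$.*
3. *If $J_{11}>1$ and $m>0$ solves $m=\tanh(J_{11}m)$, then*
$$V_{11}\asymp1,\qquad V_{12}\asymp r,\qquad V_{22}\asymp r^2+\frac{e^{2J_{12}m\sqrt r}}{N_2}.$$

See Section 7.4 for the proof.

**Remark 5.4.** These obstacles concern the coupling parameters. The measure $\mathbb P_J$ itself can be estimated at the Hellinger rate $n^{-1/2}$ for all group sizes, by Proposition A.2.

## 6 Examples

### 6.1 Two Groups

Let $J_{11}>1$ and $r=(a\ln N_2)^2$ with $a>0$ fixed. Theorem 5.3 gives
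$$V_{22}\asymp(\ln N_2)^4+N_2^{2aJ_{12}m-1}.$$
At $a=1/(2J_{12}m)$, the required sample size passes from polylogarithmic to polynomial in the population. A very mild imbalance is thus enough to make the problem hard.

The low temperature example of [1] has $J_{11}=2$, $J_{12}=1$, and $J_{22}=1.8$, so $m\approx0.9575$. For $N_2=1000$, the two terms in the formula for $V_{22}$ take the following values, without the implicit constants.

| $N_1$ | $r^2$ | $e^{2J_{12}m\sqrt r}/N_2$ |
|---|---|---|
| $10^4$ | $10^2$ | $0.4$ |
| $10^5$ | $10^4$ | $2\cdot10^5$ |
| $10^6$ | $10^6$ | $2\cdot10^{23}$ |

### 6.2 Three Groups

With two groups, the exponential term disappears when the population grows at a fixed ratio $r$. With a second small group, an exponential cost remains however large the population is.

**Proposition 6.1.** *Let $M=3$ and $N_2=N_3=N_1/r$. Fix $J\in\mathcal J$ with $J_{11}>1$ and $J_{12}\le J_{13}$, and let $m$ be as in Theorem 5.3. With constants depending only on $J$,*
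$$V_{11}\asymp1,\qquad V_{12}\asymp V_{13}\asymp e^{2J_{12}m\sqrt r},\qquad V_{22}\asymp V_{23}\asymp e^{4J_{12}m\sqrt r},$$
$$V_{33}\asymp e^{4J_{12}m\sqrt r}+e^{2J_{13}m\sqrt r}/N_3.$$

The next example shows that the exponent 4 in condition (A) cannot be increased.

**Proposition 6.2.** *Let $M=3$ and fix $J\in\mathcal J$ with $J_{11}=1$, $J_{12}=J_{13}$, and $J_{22}=J_{33}$. If $N_2=N_3=k\to\infty$ and $N_1/k^4\to\infty$, then $V_{22}/v_{22}\to0$.*

Both propositions are proved in Section 7.5.

## 7 Proofs of the Results from Sections 5 and 6

### 7.1 Preliminaries

Let $Z:=J\xi+J^{1/2}\eta$, where $\eta$ is an independent standard normal vector. The joint density of the votes and $Z$ is proportional to $\exp(z^T\xi-\frac12z^TJ^{-1}z)$. Given $Z=z$, the votes are therefore independent with means $\tanh(z_\lambda/\sqrt{N_\lambda})$. The density of $Z$ is proportional to $e^{-F}$, where
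$$F(z):=\tfrac12z^TJ^{-1}z-\sum_\lambda N_\lambda\ln\cosh(z_\lambda/\sqrt{N_\lambda}).$$
We define the following functions of $z$, which are evaluated at $Z$ inside expectations:
$$u_\lambda:=\sqrt{N_\lambda}\tanh\frac{z_\lambda}{\sqrt{N_\lambda}},\qquad s_\lambda:=\cosh^{-2}\frac{z_\lambda}{\sqrt{N_\lambda}},\qquad G:=uu^T+\operatorname{diag}(s).$$
Conditional independence gives $\Sigma=\mathbb EG$ and $p_\lambda=\frac12\mathbb Es_\lambda$.

For a symmetric matrix $A$, set
$$Q_A:=\sum_{\lambda<\mu}A_{\lambda\mu}\xi_\lambda\xi_\mu+\sum_\lambda\frac{N_\lambda A_{\lambda\lambda}}{2(N_\lambda-1)}(\xi_\lambda^2-1),$$
$$\mathcal E_A:=\sum_\lambda s_\lambda(Au)_\lambda^2+\sum_{\lambda,\mu}s_\lambda s_\mu A_{\lambda\mu}^2.$$
Expand $Q_A$ in the conditionally centred votes. The constant term is $\frac12u^TAu$. A single vote from group $\lambda$ has coefficient $(Au)_\lambda/\sqrt{N_\lambda}$. A pair of distinct votes has coefficient $A_{\lambda\lambda}/(N_\lambda-1)$ within a group and $A_{\lambda\mu}/\sqrt{N_\lambda N_\mu}$ across groups. These terms are conditionally orthogonal, so
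$$\mathbb E(Q_A\mid Z)=\tfrac12u^TAu,\qquad\tfrac12\mathcal E_A\le\mathbb V(Q_A\mid Z)\le\mathcal E_A.\tag{7.1}$$
In particular, $\mathcal I(J)$ is invertible. Since $\operatorname{tr}(AGAG)\ge(u^TAu)^2+\mathcal E_A$, we also have
$$\mathbb EQ_A^2\le\mathbb E\operatorname{tr}(AGAG).\tag{7.2}$$
We will use the variational formulas
$$V_{\lambda\mu}\asymp\sup_{A\ne0}\frac{A_{\lambda\mu}^2}{\mathbb VQ_A},\qquad\pi_\lambda=\sup_{a\ne0}\frac{a_\lambda^2}{a^T\Sigma a}.\tag{7.3}$$
The first follows from Definition 3.1 because $1\le N_\lambda/(N_\lambda-1)\le2$.

Next we choose a solution of the mean-field equation $z^*=Ju(z^*)$. If the largest eigenvalue of $J$ is at most 1, take $z^*=0$. Otherwise, iterate the bounded, coordinatewise increasing map $z\mapsto Ju(z)$ from a small positive multiple of the Perron vector of $J$. The iterates increase to a solution with positive entries. Write
$$u^*:=u(z^*),\qquad s^*:=s(z^*),\qquad h_\lambda:=z_\lambda^*/\sqrt{N_\lambda},\qquad h:=\max_\lambda h_\lambda,\qquad R:=|z^*|.$$

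Let $\tau(y):=\tanh(y)/y$ with $\tau(0):=1$, and let $T:=\operatorname{diag}(\tau(h_\lambda))$. Then $JTz^*=z^*$. Let $\rho$ be the Perron eigenvalue of $JT$ and $\omega$ its positive unit eigenvector. We have $z^*=R\omega$ and $\rho\le1$, with $\rho=1$ if $R>0$. The entries of $J$ are comparable to each other, so $\rho\omega=JT\omega$ gives $\omega_\lambda\asymp1$. Moreover, $R=|Ju^*|\lesssim\sqrt{N_1}$. Hence
$$h_\lambda\asymp\frac R{\sqrt{N_\lambda}},\qquad u_\lambda^*\asymp\frac R{1+h_\lambda},\qquad s_\lambda^*\asymp e^{-2h_\lambda},\qquad h_1\lesssim1.\tag{7.4}$$

Set $\Phi:=F-F(z^*)$ and $z^+:=(|z_1|,\dots,|z_M|)$. Since $(J^{-1}-T)z^*=0$,
$$\Phi(z)=\tfrac12q(z)+\sum_\lambda N_\lambda\,g_{h_\lambda}\big(z_\lambda/\sqrt{N_\lambda}\big),\tag{7.5}$$
where $q(z):=z^T(J^{-1}-T)z$ and
$$g_a(y):=\frac{\tau(a)}2(y^2-a^2)-\ln\frac{\cosh y}{\cosh a}=\int_a^{|y|}x\,(\tau(a)-\tau(x))\,dx.$$
Because $\tau$ decreases on $[0,\infty)$, the function $g_a$ is non-negative, vanishes at $a$, and is convex as a function of $y^2$.

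**Lemma 7.1.** *We have $q(z)\asymp(1-\rho)|z|^2+\operatorname{dist}(z,\mathbb R\omega)^2$, $q(z^+)\lesssim q(z)$, and $\mathbb Ee^{\Phi/2}\lesssim1$.*

*Proof.* The matrix $JT/\rho$ is similar to the stochastic matrix with entries $J_{\lambda\mu}\tau(h_\mu)\omega_\mu/(\rho\omega_\lambda)$. Every row of this matrix is entrywise at least $c$ times the first row. By Doeblin's bound, all its eigenvalues other than the simple eigenvalue 1 have modulus at most $1-c$.

Now $JT$ is self-adjoint for the inner product $\langle y,z\rangle:=y^TJ^{-1}z$, and $q(z)=\langle z,(I-JT)z\rangle$. The associated norm is comparable to the Euclidean norm, so the first claim follows. The second follows from the first and from $|z^+-|t|\omega|\le|z-t\omega|$ for all $t\in\mathbb R$.

Let $0<\theta\le1/2$, $y\ge0$, and $y':=a+\theta(y-a)$. Then $y'^2-a^2=\theta'(y^2-a^2)$ for some $\theta'\in[0,2\theta]$. Convexity gives $g_a(y')\le2\theta g_a(y)$. For $z':=z^*+\theta(z^+-z^*)$ we also have $q(z')=\theta^2q(z^+)$. Thus $\Phi(z')\le\Phi(z)/2$ if $\theta$ is a small enough constant. A change of variables in each orthant yields
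$$\int e^{-\Phi(z)/2}dz\le\int e^{-\Phi(z')}dz\le(2/\theta)^M\int e^{-\Phi(z)}dz.\qquad\square$$

### 7.2 Proof of Theorem 5.1

#### 7.2.1 Bounded Fields

**Lemma 7.2.** *If $h\le L$, then all $p_\lambda$, $\pi_\lambda$, and $V_{\lambda\mu}$ are of order 1, with constants that also depend on $L$.*

*Proof.* By Lemma 7.1, $\Phi(Z)\le C$ with probability at least $1/2$. For $a\le L$ we have $g_a(y)\ge\tau(L)y^2/2-|y|-L$. On that event all $|Z_\lambda|/\sqrt{N_\lambda}$ are therefore bounded. Hence $p_\lambda\asymp1$ and $\mathbb Es_\lambda s_\mu\asymp1$. This gives $\Sigma\succeq cI$, so $\pi_\lambda\lesssim1$. By (7.1) and (7.3), it also gives $V_{\lambda\mu}\lesssim1$.

Since $g_a\ge0$ and $g_a''\le1$ on $\mathbb R$, we have $(g_a')^2\le2g_a$. By (7.5), this implies $|u-Tz|^2\le2\Phi$. For $\lambda\ne\mu$, choose a unit vector $a\perp T\omega$ supported on $\{\lambda,\mu\}$. Then $|a_\lambda|\asymp|a_\mu|\asymp1$, and
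$$|a^Tu|\le|u-Tz|+\operatorname{dist}(z,\mathbb R\omega)\lesssim\sqrt\Phi.$$
Thus $a^TGa\lesssim1+\Phi$. It follows that $a^T\Sigma a\lesssim1$ and, by (7.2), that $\mathbb VQ_{aa^T}\lesssim1$. Now (7.3) gives $\pi_\lambda,V_{\lambda\lambda},V_{\lambda\mu}\gtrsim1$. $\square$

This proves the theorem when $h<1$.

#### 7.2.2 Fluctuations in a Large Field

For the rest of Section 7.2, assume $h\ge1$ and fix a group $f$ with $h_f=h$. The scale of the fluctuations of $Z$ along $\omega$ will be $\sigma$, where
$$\sigma^2:=\min_\lambda\max\{h_\lambda,h_\lambda^{-2}\}.$$
By definition,
$$1\le\sigma^2\le h\le R,\qquad\sigma^2\le h_\lambda\ \text{ if }h_\lambda\ge1,\qquad\sigma h_\lambda\le1\ \text{ if }h_\lambda<1.\tag{7.6}$$
Write $z^+=z^*+t\omega+w$ with $t\in\mathbb R$ and $w\perp\omega$. Set
$$\mathcal G:=\{z:z_\lambda^*/2\le z_\lambda\le2z_\lambda^*\text{ for all }\lambda\}.$$
The next lemma uses neither (A) nor (B).

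**Lemma 7.3.**

1. *$\Phi\gtrsim t^2/\sigma^2+|w|^2$ everywhere, and $\Phi\lesssim t^2/\sigma^2+|w|^2$ on $\mathcal G$. Outside $\mathcal G\cup-\mathcal G$ we have $\Phi\gtrsim R^2/\sigma^2$. The density of $Z$ is at least $c\,e^{-\Phi}/\sigma$.*
2. *For $j=1,2$, we have $\mathbb Es_\lambda^j=(s_\lambda^*)^j\exp(O(1+\sigma^2/N_\lambda))$. Moreover, $p_f\lesssim e^{-ch}$.*
3. *$\mathbb Es_\lambda^2\lesssim p_\lambda^2+p_\lambda/N_\lambda$.*

*Proof.* 1. The derivative $\tau'$ is negative on $(0,\infty)$. Its expansions at $0$ and $\infty$ show that $-\tau'(y)\asymp y/(1+y)^3$. With $\kappa(a):=a^2/(1+a)^3$, the integral formula for $g_a$ gives
$$g_a(y)\asymp\kappa(a)(y-a)^2\quad\text{for }a/2\le y\le2a.$$
The lower bound extends to $0\le y<a/2$ because $g_a(y)\ge g_a(a/2)$ there. It extends to $y>2a$ because convexity in $y^2$ gives $g_a(y)\ge g_a(2a)(y^2-a^2)/(3a^2)$.

We have $\max_\lambda\kappa(h_\lambda)\asymp\sigma^{-2}$. For a maximising index $\lambda$, (7.5) and Lemma 7.1 give
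$$\Phi\gtrsim|w|^2+\sigma^{-2}(t\omega_\lambda+w_\lambda)^2\gtrsim|w|^2+t^2/\sigma^2.$$
The upper bound on $\mathcal G$ follows by summing the upper bounds for the terms in (7.5). Integrating the lower bound gives $\int e^{-\Phi}\lesssim\sigma$, which proves the claim on the density.

If $z^+\notin\mathcal G$, then $|z^+-z^*|\gtrsim R$. If $z^+\in\mathcal G$ and $z\ne\pm z^+$, then $\operatorname{dist}(z,\mathbb R\omega)\gtrsim R$. In both cases $\Phi\gtrsim R^2/\sigma^2$.

2\. Since $\ln\cosh$ is 1-Lipschitz, Statement 1 gives
$$|\ln(s_\lambda/s_\lambda^*)|\lesssim\sigma\sqrt{\Phi/N_\lambda}.\tag{7.7}$$
Thus $j|\ln(s_\lambda/s_\lambda^*)|\le\Phi/2+C\sigma^2/N_\lambda$. The upper bound on $\mathbb Es_\lambda^j$ follows from Lemma 7.1, and the lower bound from Jensen's inequality.

On $\pm\mathcal G$ we have $s_f\lesssim e^{-h}$. Elsewhere $\Phi\gtrsim R^2/\sigma^2\ge h$, which happens with probability at most $Ce^{-ch}$. This bounds $p_f$.

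3\. If $N_\lambda\ge\sigma^2$, Statement 2 gives $\mathbb Es_\lambda^2\lesssim p_\lambda^2$. The same holds if $h_\lambda<1$, since then $N_\lambda\gtrsim R^2\ge\sigma^2$. In the remaining case $N_\lambda<\sigma^2\le h_\lambda$, and
$$N_\lambda\mathbb Es_\lambda^2/p_\lambda\lesssim h_\lambda\exp(-2h_\lambda+C_0h_\lambda/N_\lambda)$$
for a constant $C_0$. This is bounded if $N_\lambda\ge C_0$. If $N_\lambda<C_0$, use $s_\lambda^2\le s_\lambda$. $\square$

We record two consequences. The variable $U_\lambda:=N_\lambda-\xi_\lambda^2$ is non-negative and at most four times the number of votes in group $\lambda$ opposite to the sign of $Z_\lambda$. Given $Z$, this number is binomial with success probability at most $s_\lambda/2$. By Statement 3,
$$\mathbb EU_\lambda=2(N_\lambda-1)p_\lambda,\qquad\mathbb EU_\lambda^2\lesssim N_\lambda p_\lambda+(N_\lambda p_\lambda)^2.\tag{7.8}$$
In the other direction, (7.1), the Cauchy-Schwarz inequality, and Statement 3 give
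$$\begin{aligned}\mathbb V\xi_\lambda^2&\gtrsim\mathbb E\big[N_\lambda s_\lambda(1-s_\lambda)+s_\lambda^2\big]\gtrsim\mathbb E\frac{N_\lambda s_\lambda}{1+N_\lambda s_\lambda}\\&\ge\frac{(\mathbb EN_\lambda s_\lambda)^2}{\mathbb E[N_\lambda s_\lambda(1+N_\lambda s_\lambda)]}\gtrsim\frac{N_\lambda p_\lambda}{1+N_\lambda p_\lambda}.\end{aligned}\tag{7.9}$$

#### 7.2.3 The Matrix $\Sigma$

Conditions (A) and (B) enter only through the bound
$$\sigma^2\lesssim N_\lambda\quad\text{for all }\lambda\ne f.\tag{7.10}$$
Under (B), the mean-field equation gives $h_1\ge J_{11}\tanh h_1>0$. Hence $h_1\asymp1$ and $\sigma\asymp1$, which proves (7.10).

Now assume (A). If $h_{M-1}<1$, then $N_{M-1}\gtrsim R^2\ge\sigma^2$. Otherwise $\sigma^2\le h_{M-1}$, while $\sigma^2\lesssim h_1^{-2}$ by (7.4), so
$$\sigma^6\lesssim h_{M-1}^2/h_1^2\asymp N_1/N_{M-1}\le N_{M-1}^3.$$
Thus $\sigma^2\lesssim N_\lambda$ for all $\lambda\le M-1$. If $f\ne M$, then $h_M\le h_f$ gives $N_M\gtrsim N_f\gtrsim\sigma^2$ as well. This proves (7.10).

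Define $d\in\mathbb R^M$ by $d_\lambda:=\omega_\lambda\mathbf 1_{\{h_\lambda<1\}}$. Let $\mathcal F$ be the list of vectors
$$u^*,\qquad\sigma d,\qquad\sqrt{s_\lambda^*}\,\mathbf e_\lambda\quad(\lambda\ne f).$$
Only $u^*$ has a non-zero coordinate $f$. The matrix $\Sigma_0:=\sum_{x\in\mathcal F}xx^T$ is invertible, and we will show that it is comparable to $\Sigma$.

On $\mathcal G$, write $u=\nu+\epsilon$ with $\nu:=u^*+td$. By Lemma 7.3, $|z-z^*|\lesssim\sigma\sqrt\Phi$ there. If $h_\lambda<1$, then
$$\epsilon_\lambda=w_\lambda-\int_{z_\lambda^*}^{z_\lambda}\tanh^2(y/\sqrt{N_\lambda})\,dy.$$
The integrand is at most $4h_\lambda^2\le4/\sigma^2$, so $|\epsilon_\lambda|\lesssim\sqrt\Phi$. If $h_\lambda\ge1$, the mean value theorem gives
$$|\epsilon_\lambda|\lesssim\sigma\sqrt\Phi\,\max\{s_\lambda,s_\lambda^*\},\tag{7.11}$$
and $\max\{s_\lambda,s_\lambda^*\}\lesssim e^{-h_\lambda}\le\sigma^{-2}$. In both cases,
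$$\epsilon_\lambda^2\lesssim\Phi\max\{s_\lambda,s_\lambda^*\}\quad\text{on }\mathcal G.\tag{7.12}$$

By (7.6), for a small constant $c_0$ the set
$$\mathcal B:=\{z^*+t\omega+w:|t|\le c_0\sigma,\ w\perp\omega,\ |w|\le c_0\}$$
lies in $\mathcal G$. On $\mathcal B$ we have $\Phi\lesssim1$. Lemma 7.3 therefore gives, for every function $Y\ge0$,
$$\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}Y\,dz\lesssim\mathbb EY(Z).\tag{7.13}$$
Furthermore, on $\mathcal B$,
$$s_\lambda\asymp s_\lambda^*\ \text{ for }\lambda\ne f,\qquad\epsilon_\lambda^2\lesssim s_\lambda\ \text{ for all }\lambda.\tag{7.14}$$
For $\lambda\ne f$ this follows from (7.7), (7.10), and (7.12). For $\lambda=f$, (7.7) and (7.11) give
$$\epsilon_f^2/s_f\lesssim\sigma^2s_f^*e^{C\sigma}\lesssim he^{-2h+C\sqrt h}\lesssim1.$$

**Lemma 7.4.** *We have $c\Sigma_0\preceq\Sigma\preceq C\Sigma_0$. There is a function $W$ with $G\preceq W\Sigma_0$ and $\mathbb EW^2\lesssim1$.*

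*Proof.* Set $\|x\|_0^2:=x^T\Sigma_0^{-1}x$ and
$$W:=\operatorname{tr}(\Sigma_0^{-1}G)=\|u\|_0^2+\sum_\lambda s_\lambda\|\mathbf e_\lambda\|_0^2.$$
Then $G\preceq W\Sigma_0$, and $W$ is even in $z$. We claim that $W\lesssim e^{C\sqrt\Phi}$.

Every $x\in\mathcal F$ satisfies $\|x\|_0\le1$. Hence $\|\mathbf e_\lambda\|_0^2\le1/s_\lambda^*$ for $\lambda\ne f$. Let $h':=\max_{\lambda\ne f}h_\lambda$. We use the identity $u_f^*\mathbf e_f=u^*-\sum_{\lambda\ne f}u_\lambda^*\mathbf e_\lambda$, the estimates (7.4), and the monotonicity of $e^y/(1+y)$ on $[0,\infty)$ to obtain
$$\|\mathbf e_f\|_0^2\lesssim\frac{h^2e^{2h'}}{(1+h')^2}\lesssim\min\{1/s_f^*,\ h^2e^{2h'}\}.$$

On $\mathcal G$ we have $\|\nu\|_0\le1+|t|/\sigma$, so (7.12) gives
$$W\lesssim(1+\Phi)\Big(1+\sum_\lambda\max\{s_\lambda,s_\lambda^*\}\|\mathbf e_\lambda\|_0^2\Big).$$
By (7.7) and (7.10), each summand with $\lambda\ne f$ is $O(e^{C\sqrt\Phi})$. If $h'\ge h/4$, then (7.4) and (7.10) give $N_f\gtrsim\sigma^2$, and the summand for $f$ obeys the same bound. If $h'<h/4$, that summand is $O(e^{-h}h^2e^{h/2})=O(1)$.

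Outside $\mathcal G\cup-\mathcal G$ we have $\Phi\gtrsim R^2/\sigma^2\ge R\ge h$. Hence $h'\lesssim R/\sigma\lesssim\sqrt\Phi$ by (7.10), and $|u|\le|z|\lesssim R+\sigma\sqrt\Phi\lesssim\Phi$. Thus
$$W\lesssim(1+|u|^2)h^2e^{2h'}\lesssim e^{C\sqrt\Phi}.$$

This proves the claim. Lemma 7.1 now gives $\mathbb EW^2\lesssim1$ and hence $\Sigma\preceq C\Sigma_0$.

Conversely, (7.14) implies $\nu\nu^T+\sum_{\lambda\ne f}s_\lambda^*\mathbf e_\lambda\mathbf e_\lambda^T\preceq CG$ on $\mathcal B$. The average of $\nu\nu^T$ over $\mathcal B$ is $u^*u^{*T}+\frac13c_0^2\sigma^2dd^T$. By (7.13), $\Sigma_0\preceq C\Sigma$. $\square$

Together with (7.2), the lemma gives
$$\mathbb EQ_A^2\lesssim\operatorname{tr}(A\Sigma A\Sigma)\asymp\operatorname{tr}(A\Sigma_0A\Sigma_0)=\sum_{x,y\in\mathcal F}(x^TAy)^2.\tag{7.15}$$
It also gives
$$\pi_\lambda\gtrsim1\ \text{ if }h_\lambda\ge1,\qquad\pi_\lambda\gtrsim\sigma^{-2}\ \text{ if }h_\lambda<1.\tag{7.16}$$
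For $\lambda\ne f$, insert $a=\mathbf e_\lambda-(u_\lambda^*/u_f^*)\mathbf e_f$ into (7.3) and note that $a^T\Sigma_0a=\sigma^2d_\lambda^2+s_\lambda^*$. To treat $f$, use the same vector for an index $\lambda\ne f$ with $h_\lambda\le h_1$. Then $|a_f|\asymp h$, so $\pi_f\gtrsim h^2/\sigma^2\ge1$.

#### 7.2.4 The Lower Bound

Let $A:=\Sigma^{-1}(\mathbf e_\lambda\mathbf e_\mu^T+\mathbf e_\mu\mathbf e_\lambda^T)\Sigma^{-1}$. Then
$$A_{\lambda\mu}=\pi_\lambda\pi_\mu+(\Sigma^{-1})_{\lambda\mu}^2,\qquad\operatorname{tr}(A\Sigma A\Sigma)=2A_{\lambda\mu}.$$
By (7.3) and (7.15), $V_{\lambda\mu}\gtrsim\pi_\lambda\pi_\mu$.

It remains to show that $V_{\lambda\lambda}\gtrsim1/(N_\lambda p_\lambda)$. There are three cases.

- If $N_\lambda p_\lambda\le1$, use $V_{\lambda\lambda}\ge4/\mathbb VU_\lambda$ and (7.8).
- If $N_\lambda p_\lambda>1$ and $h_\lambda\ge1$, then $V_{\lambda\lambda}\gtrsim\pi_\lambda^2\gtrsim1$ by (7.16).
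- If $h_\lambda<1$, then $p_\lambda\asymp1$ and $N_\lambda\gtrsim R^2\ge\sigma^4$, so $\pi_\lambda^2\gtrsim1/(N_\lambda p_\lambda)$ by (7.16).

#### 7.2.5 The Upper Bound

Suppose that $\mathbb VQ_A=1$. We must show that $A_{\lambda\mu}^2\lesssim v_{\lambda\mu}$. By (7.1),
$$\mathbb E\Big[\mathcal E_A+\big(\tfrac12u^TAu-\mathbb EQ_A\big)^2\Big]\le2.$$
On $\mathcal B$, (7.14) gives $s_\lambda(A\nu)_\lambda^2\lesssim\mathcal E_A$ and
$$|u^TAu-\nu^TA\nu|=|2\epsilon^TAu-\epsilon^TA\epsilon|\lesssim\sqrt{\mathcal E_A}.$$
By (7.13) and (7.14), the average over $|t|\le c_0\sigma$ of
$$\big(\tfrac12\nu^TA\nu-\mathbb EQ_A\big)^2+\sum_{\lambda\ne f}s_\lambda^*(A\nu)_\lambda^2+\sum_{\lambda,\mu\ne f}s_\lambda^*s_\mu^*A_{\lambda\mu}^2$$
is therefore $O(1)$. Since $\nu=u^*+(t/\sigma)\sigma d$, each term is the square of a polynomial of degree at most two in $t/\sigma\in[-c_0,c_0]$. All norms on such polynomials are equivalent, so their coefficients are $O(1)$. Reading off the coefficients, we find
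$$|x^TAy|\lesssim1\quad\text{for all }x,y\in\mathcal F,\text{ except possibly }x=y=u^*.$$

Write $A=B+\zeta\,\mathbf e_f\mathbf e_f^T$ with $\zeta:=u^{*T}Au^*/(u_f^*)^2$. Then $u^{*T}Bu^*=0$, and $x^TBy=x^TAy$ for all other pairs from $\mathcal F$. By (7.15), $\operatorname{tr}(B\Sigma B\Sigma)\lesssim1$ and $\mathbb VQ_B\lesssim1$. The Cauchy-Schwarz inequality gives
$$B_{\lambda\mu}^2\le\pi_\lambda\pi_\mu\operatorname{tr}(B\Sigma B\Sigma)\lesssim\pi_\lambda\pi_\mu.$$
Finally, $\zeta^2\,\mathbb V\xi_f^2\le4\,\mathbb V(Q_A-Q_B)\lesssim1$. By (7.9) and (7.16),
$$\zeta^2\lesssim1+\frac1{N_fp_f}\lesssim v_{ff}.$$
This completes the proof of Theorem 5.1. $\square$

### 7.3 Proof of Theorem 5.2

Let $\mathcal K'\subset\mathcal J$ be a compact convex set which contains $\mathcal K$ in its interior and satisfies Assumption 2.2. A small closed neighbourhood of the convex hull of $\mathcal K$ will do. We apply the preceding results on $\mathcal K'$. Set
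$$\Lambda(J):=1+\max_\lambda(N_\lambda p_\lambda)^{-1}.$$
Lemma 7.2 and (7.16) show that $\Lambda(J)\lesssim\bar v(J)$.

**Lemma 7.5.** *There is a $c_1\in(0,1)$ such that, whenever $J,J'\in\mathcal K'$ and $H(J,J')\le c_1/\sqrt{\Lambda(J)}$, we have $v_{\lambda\mu}(J')\asymp v_{\lambda\mu}(J)$ for all $\lambda,\mu$.*

*Proof.* Let $Y\ge0$ be a function of the votes, and let $\bar y:=\max\{\mathbb E_JY,\mathbb E_{J'}Y\}$. The Cauchy-Schwarz inequality gives
$$|\mathbb E_JY-\mathbb E_{J'}Y|\le H(J,J')\sqrt{2\mathbb E_JY^2+2\mathbb E_{J'}Y^2}.$$
If both second moments are $O(\Lambda(J)\bar y^2)$ and $c_1$ is small, the two means thus differ by a factor of at most 2.

First take $Y=U_\lambda$. The bounds (7.8) also hold for $h<1$, because then $p_\lambda\asymp1$. Both second moments are therefore $O(\bar y+\bar y^2)$, and $\bar y\ge1/\Lambda(J)$. It follows that $p_\lambda(J')\asymp p_\lambda(J)$ and $\Lambda(J')\asymp\Lambda(J)$.

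If $h<1$ for one of the two matrices, then all $p_\lambda$ are of order 1 for both. Statement 2 of Lemma 7.3 then bounds $h$ for both, and Lemma 7.2 finishes the proof.

Otherwise take $Y=(a^T\xi)^2$ with $a\in\mathbb R^M$. By conditional independence,
$$\mathbb E(Y^2\mid Z)\lesssim(a^TGa)^2+\sum_\lambda a_\lambda^4s_\lambda/N_\lambda.$$
Lemma 7.4 and the inequality $a_\lambda^2p_\lambda\le a^T\Sigma a$ give $\mathbb EY^2\lesssim\Lambda(J)(\mathbb EY)^2$ under both measures. Hence $a^T\Sigma(J')a\asymp a^T\Sigma(J)a$ for all $a$, and $\pi_\lambda(J')\asymp\pi_\lambda(J)$ by (7.3). $\square$

#### 7.3.1 Statement 1

Let $\mathbf e$ be the coordinate vector of the parameter $J_{\lambda\mu}$. Define a curve by $J(0)=J$ and
$$\dot J(t)=\frac{\mathcal I(J(t))^{-1}\mathbf e}{\sqrt{V_{\lambda\mu}(J(t))}}.$$
Then $\dot J^T\mathcal I\dot J=1$, so the vector $\sqrt{\mathbb P_{J(t)}}$ moves with Euclidean speed $1/2$ and $H(J,J(t))\le t/2$. Moreover,
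$$\dot J_{\lambda\mu}=\sqrt{V_{\lambda\mu}(J(t))},\qquad|\dot J_{\alpha\beta}|\le\sqrt{V_{\alpha\beta}(J(t))}.$$

Set $t_0:=c_2/\sqrt{n'}$ for a small constant $c_2$. As long as $t\le t_0$ and the curve stays in $\mathcal K'$, Lemma 7.5 and Theorem 5.1 give $V_{\alpha\beta}(J(t))\asymp v_{\alpha\beta}(J)$. The entry $(\alpha,\beta)$ then moves by at most $Ct_0\sqrt{v_{\alpha\beta}(J)}\le Cc_2$. For small $c_2$, the curve therefore stays in $\mathcal K'$ up to time $t_0$.

The matrix $J':=J(t_0)$ has the stated closeness properties, and
$$J'_{\lambda\mu}-J_{\lambda\mu}\gtrsim\sqrt{v_{\lambda\mu}(J)/n'}.$$
The total variation distance between the two laws of the sample is at most $\sqrt n\,H(J,J')\le c_2/2\le1/3$. An estimate cannot be closer than $(J'_{\lambda\mu}-J_{\lambda\mu})/2$ to both values. Hence the two error probabilities sum to at least $2/3$. $\square$

#### 7.3.2 Statement 2

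Let $J'\in\mathcal K$ satisfy $H(J,J')\le c_1/\sqrt{\Lambda(J)}$. Set $J_t:=J+t(J'-J)\in\mathcal K'$ for $t\in[0,1]$, and let $\psi(t)$ be the logarithm of the normalising constant of $\mathbb P_{J_t}$. Then
$$-\ln\big(1-\tfrac12H(J,J_t)^2\big)=\tfrac12\psi(0)+\tfrac12\psi(t)-\psi(t/2).\tag{7.17}$$
Since $\psi$ is convex, the right-hand side increases in $t$. Lemma 7.5 therefore applies to every $J_t$. By Definition 3.1 and Theorem 5.1,
$$\psi''(t)=\mathbb V_{J_t}\big(\tfrac12\xi^T(J'-J)\xi\big)\gtrsim\frac{(J'_{\lambda\mu}-J_{\lambda\mu})^2}{v_{\lambda\mu}(J)}.$$
At $t=1$, the left-hand side of (7.17) is at most $H(J,J')^2$, and the right-hand side is at least $\frac18\min\psi''$. Thus
$$|J'_{\lambda\mu}-J_{\lambda\mu}|\lesssim\sqrt{v_{\lambda\mu}(J)}\,H(J,J').$$
By Proposition A.2, $H(J,\hat J)\le b/\sqrt n$ with probability at least $1-C/b$. On this event, the condition on $n$ allows us to take $J'=\hat J$. $\square$

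### 7.4 Proof of Theorem 5.3

Take $\mathcal K=\{J\}$. The mean-field equations are
$$h_1=J_{11}\tanh h_1+J_{12}r^{-1/2}\tanh h_2,\qquad h_2=J_{12}r^{1/2}\tanh h_1+J_{22}\tanh h_2.$$
If $r$ is bounded, so is $h$, and all claims about orders follow from Lemma 7.2 and $p_2\le1/2$. We may therefore assume that $r$ is large.

Whenever $h\ge1$ and $f=2$, we have $\Sigma_0=u^*u^{*T}+\gamma\,\mathbf e_1\mathbf e_1^T$ with $\gamma:=\sigma^2d_1^2+s_1^*$. Here $\gamma\asymp\sigma^2$, because either $d_1\asymp1$ or $h_1\asymp\sigma\asymp1$. Inverting this $2\times2$ matrix gives $\pi_1\asymp\sigma^{-2}$ and $\pi_2\asymp h^2\sigma^{-2}$. Also $p_1\asymp1$ and $N_1\gtrsim R^2\ge\sigma^4$. Theorem 5.1 yields
$$V_{11}\asymp\sigma^{-4},\qquad V_{12}\asymp h^2\sigma^{-4},\qquad V_{22}\asymp h^4\sigma^{-4}+\frac1{N_2p_2}.\tag{7.18}$$

*Statement 1.* The first equation gives $h_1\le J_{12}r^{-1/2}/(1-J_{11})$. The second then gives $h_2\lesssim1$, and Lemma 7.2 applies.

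*Statement 2.* The largest eigenvalue of $J$ exceeds 1, so $h_1,h_2>0$. The first equation gives $h_1\to0$ and $h_1^3/3\sim J_{12}r^{-1/2}\tanh h_2$ as $r\to\infty$. By (7.4), $h_2\asymp\sqrt r\,h_1$, so $h_2^3/\tanh h_2\asymp r$ and $h_2\to\infty$. Consequently,
$$h_1\sim(3J_{12})^{1/3}r^{-1/6},\qquad h=h_2\sim(3J_{12}^4r)^{1/3},\qquad\sigma^2\asymp r^{1/3}.$$
The variances follow from (7.18). Both claims about $p_2$ follow from Statement 2 of Lemma 7.3.

*Statement 3.* Again $h_1>0$. The function $y\mapsto y-J_{11}\tanh y$ is convex on $[0,\infty)$, is negative on $(0,J_{11}m)$, and has a positive derivative at its zero $J_{11}m$. Hence
$$h_1=J_{11}m+O(r^{-1/2}),\qquad h=h_2=J_{12}m\sqrt r+O(1),\qquad\sigma\asymp1.$$
Lemma 7.3 gives $p_2\asymp e^{-2J_{12}m\sqrt r}$, and (7.18) completes the proof. $\square$

### 7.5 Proofs of Propositions 6.1 and 6.2

*Proof of Proposition 6.1.* By Lemma 7.2, we may assume that $r$ is large. The argument for Statement 3 above gives $h_1\asymp\sigma\asymp1$ and, for $\lambda=2,3$,
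$$h_\lambda=J_{1\lambda}m\sqrt r+O(1),\qquad p_\lambda\asymp e^{-2J_{1\lambda}m\sqrt r}.$$
In particular, $f\in\{2,3\}$ and $\sigma^2dd^T\preceq Cs_1^*\mathbf e_1\mathbf e_1^T$. Removing $\sigma d$ from $\mathcal F$ thus changes $\Sigma_0$ only by a bounded factor. The three remaining vectors form a basis, and $\pi_\lambda$ is comparable to the sum of the squared coordinates of $\mathbf e_\lambda$ in this basis:
$$\pi_\lambda\asymp\frac1{s_\lambda^*}\quad(\lambda\ne f),\qquad\pi_f\asymp\frac1{(u_f^*)^2}\Big(1+\sum_{\lambda\ne f}\frac{(u_\lambda^*)^2}{s_\lambda^*}\Big).$$
Since $\min\{h_2,h_3\}=J_{12}m\sqrt r+O(1)$, we obtain $\pi_1\asymp1$ and $\pi_2\asymp\pi_3\asymp e^{2J_{12}m\sqrt r}$. Theorem 5.1 applies under (B) and gives the result. $\square$

*Proof of Proposition 6.2.* Let $r:=N_1/k$. The iteration defining $z^*$ is symmetric in groups 2 and 3, so $h_2=h_3$. As in Statement 2 above, $h_1\asymp r^{-1/6}$ and $h=h_2\asymp\sigma^2\asymp r^{1/3}$. By hypothesis, $\gamma:=\sigma/\sqrt k\to\infty$, so $k=o(h)$. Lemma 7.3 gives
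$$p:=p_2=p_3=e^{-(2+o(1))h}.$$

On $\pm\mathcal G$ we have $|u_2-u_3|\le\sqrt k(s_2+s_3)$. The complement has probability $O(e^{-ckh})$, because $R^2/\sigma^2\asymp kh$. By Statement 3 of Lemma 7.3,
$$\mathbb E(\xi_2-\xi_3)^2=4p+\mathbb E(u_2-u_3)^2\lesssim p+kp^2+ke^{-ckh}\lesssim p.$$
Thus $\pi_2\gtrsim1/p$. On the other hand, (7.1) and (7.3) give $V_{22}\lesssim1/\mathbb Es_2^2$. With $Y:=(z_2^*-|Z_2|)/\sigma$ we have $s_2\asymp s_2^*e^{2\gamma Y}$, and so
$$\frac{V_{22}}{v_{22}}\lesssim\frac{(\mathbb Es_2)^2}{\mathbb Es_2^2}\asymp\frac{(\mathbb Ee^{2\gamma Y})^2}{\mathbb Ee^{4\gamma Y}}.$$

Fix $K\ge1$. Since $Y^2\lesssim\Phi$, we have $\mathbb P(Y>K)\le C/K^2$. Consider the points $z^*+t\omega+w$ with $|w|\le1$ and $K+2\le-t\omega_2/\sigma\le K+3$. They lie in $\mathcal G$ for large $k$, because $\sigma/R\to0$. Statement 1 of Lemma 7.3 then gives $\mathbb P(Y\ge K+1)\ge c_K$, where $c_K>0$ does not depend on $k$. Splitting at $Y=K$ and using the Cauchy-Schwarz inequality, we get
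$$\frac{\mathbb Ee^{2\gamma Y}}{(\mathbb Ee^{4\gamma Y})^{1/2}}\le\frac{e^{-2\gamma}}{\sqrt{c_K}}+\frac CK.$$
Let $k\to\infty$ and then $K\to\infty$. $\square$

## Appendix A: Auxiliary Results

Write $P_n$ for the empirical measure of $n$ independent observations from $P$.

**Theorem A.1.** *Let $\mathcal L$ be a subset of a $k$-dimensional vector space of functions on a finite set. Let $\varphi:\mathbb R\to\mathbb R$ be monotone, and suppose that $|\varphi\circ\ell|\le\Psi$ for all $\ell\in\mathcal L$. Then*
$$\mathbb E\sup_{\ell\in\mathcal L}|(P_n-P)(\varphi\circ\ell)|\le C_k\,\|\Psi\|_{L^2(P)}/\sqrt n,$$
*where $C_k$ depends only on $k$.*

*Proof.* The functions $\varphi\circ\ell$ form a VC-subgraph class of index at most $k+2$, by Lemmas 2.6.15 and 2.6.18(viii) in [15]. The bound follows from Theorems 2.6.7 and 2.14.1 there. $\square$

The next proposition is an application of the method of [4, 5]. We include a proof because we need a constant independent of the group sizes.

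**Proposition A.2.** *For all $J\in\mathcal K$ and $b\ge1$, the estimator from Definition 4.1 satisfies $H(J,\hat J)\le b/\sqrt n$ with probability at least $1-C/b$. The constant $C$ depends only on $M$.*

*Proof.* Let $P:=\mathbb P_J$ and $\varphi(y):=\tanh(y/4)$. For $J'\in\mathcal K$, set $\ell:=\ln(\mathbb P_{J'}/\mathbb P_J)$ and $y:=e^{\ell/2}$. Then $\varphi\circ\ell=(y-1)/(y+1)$. This is at most $(y-1)/2$, and its modulus is at most $|y-1|$. Therefore
$$P(\varphi\circ\ell)\le-\tfrac14H(J,J')^2,\qquad\|\varphi\circ\ell\|_{L^2(P)}\le H(J,J').$$

The functions $\ell$ with $H(J,J')\le\delta$ form a compact set $\mathcal L_\delta$ in a space of dimension at most $M(M+1)/2+1$. Among its elements, choose a basis $\ell_1,\dots,\ell_k$ of its span with maximal absolute determinant, as in Auerbach's lemma. By Cramer's rule, each $\ell\in\mathcal L_\delta$ has coefficients in $[-1,1]$ in this basis. Since $\varphi$ is odd, increasing, and subadditive on $[0,\infty)$,
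$$|\varphi\circ\ell|\le\Psi:=\sum_i|\varphi\circ\ell_i|,\qquad\|\Psi\|_{L^2(P)}\le k\delta.$$
Theorem A.1 gives $\mathbb E\sup_{\mathcal L_\delta}|(P_n-P)(\varphi\circ\ell)|\le C\delta/\sqrt n$.

If $J'$ beats $J$ and $2^j\delta<H(J,J')\le2^{j+1}\delta$, then $(P_n-P)(\varphi\circ\ell)\ge4^{j-1}\delta^2$. Markov's inequality and a sum over $j\ge0$ show that $D(J)>\delta$ with probability at most $C/(\delta\sqrt n)$.

One of $J$ and $\hat J$ beats the other, so
$$H(J,\hat J)\le\max\{D(J),D(\hat J)\}\le D(J)+n^{-1/2}.$$
For $b\ge2$, take $\delta=(b-1)/\sqrt n$. For $b<2$, the claim is trivial once $C\ge2$. $\square$

## References

[1] M. Ballesteros, G. Franco Cordova, F. Guillen, and G. Toth. Reconstructing the probability measure of a multi-group Curie-Weiss model with interacting groups. arXiv:2607.21662, 2026.

[2] M. Ballesteros, R. H. Mena, A. Siri-Jégousse, and G. Toth. Reconstruction of the probability measure and the coupling parameters in a Curie-Weiss model. arXiv:2505.21778, 2025.

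[3] M. Ballesteros, I. Naumkin, and G. Toth. Reconstructing the probability measure of a Curie-Weiss model observing the realisations of a subset of spins. arXiv:2508.03452, 2025.

[4] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46, 2018.

[5] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* 207, 2017.

[6] Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros. Learning Ising models from one or multiple samples. *Proc. STOC*, 2021. arXiv:2004.09370.

[7] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.

[8] M. Fedele and C. Vernia. Inverse problem for multi-species mean field models in the low temperature phase. arXiv:1701.04040, 2017.

[9] M. Fedele, C. Vernia, and P. Contucci. Inverse problem robustness for multi-species mean field spin models. *J. Phys. A* 46, 2013.

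[10] T. S. Jaakkola and M. I. Jordan. Bayesian parameter estimation via variational methods. *Stat. Comput.* 10, 2000.

[11] W. Kirsch and G. Toth. Limit theorems for multi-group Curie-Weiss models via the method of moments. arXiv:2102.05903, 2021.

[12] S. Mukherjee, S. Bhowal, A. Chatterjee, and B. B. Bhattacharya. Ising models on inhomogeneous random graphs: inference, local asymptotic minimaxity, and limit of experiments. arXiv:2606.07065, 2026.

[13] N. P. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory* 58, 2012.

[14] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
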